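# Selecting an Almost Most Responsible Cause for a Database Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causes for a query answer are ranked by responsibility, and computing a most responsible cause is intractable in general. We ask whether one can efficiently *name* a tuple whose responsibility is close to the maximum, without estimating that responsibility or exhibiting a contingency set. We work in data complexity, with queries without built-ins, and with instances that specify which of their tuples are endogenous.

If every witness of a conjunctive query has at most $d$ endogenous tuples, a cause within a factor $d-1+1/d$ of the maximum can be named in polynomial time. This is below the threshold for approximating the responsibility values. For self-join-free queries we obtain a dichotomy. If the query is linear, a most responsible cause can be found exactly. Otherwise, unless P = NP, no polynomial-time algorithm comes within a certain absolute factor greater than 1. Finally, unless P = NP, the best factor that can be guaranteed for all conjunctive queries with $d$ atoms is $(1-o(1))d$, and it is $(1/2-o(1))d$ for the self-join-free ones. These two lower bounds hold even for shortlists of $o(d)$ tuples, although a shortlist of $d$ tuples containing a most responsible cause is trivial to produce.

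## 1 Introduction

A user who is surprised by a query answer wants to know which tuples to inspect first. Database causality [14] gives this request a precise meaning. A tuple $t$ is an *actual cause* for a true boolean query if some set $\Gamma$ of tuples can be deleted so that the query remains true, but becomes false once $t$ is deleted too. Following [6], the *responsibility* of $t$ is $1/(1+|\Gamma|)$, for a smallest such *contingency set* $\Gamma$. The tuples to inspect first are the *most responsible causes*.

Bertossi and Salimi [5] connected these notions with database repairs, diagnoses and hitting-sets. They proved that recognizing a most responsible cause is $P^{NP(\log n)}$-complete for a fixed conjunctive query. They also suggested that approximation algorithms for vertex covers in hypergraphs could be used to approximate most responsible causes [5, Sec. 6.1].

That suggestion leads to a question that, as far as we know, has not been studied. A most responsible cause is a single tuple. Approximating it means returning a tuple of nearly maximum responsibility, and for this we need neither a number nor a contingency set. *How responsible a cause can be named in polynomial time?* We call this the *selection problem*.

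Earlier work deals with exact computation or with numerical values. Freire et al. [9] classified responsibility for self-join-free queries, and also *resilience*, the least number of deletions that falsify the query. They showed how to obtain the most responsible causes from exact resilience computations. Makhija and Gatterbauer [13] gave linear relaxations that approximate both quantities within the number of atoms. Minimum hitting-sets for sets of size $d$ are NP-hard to approximate within $d-1-\varepsilon$ [7]. Recent preprints raise this to $d-\varepsilon$ for $d\geq4$ [10] and for $d=2$ [16]. For $d$-partite hypergraphs the threshold is $d/2$, up to an additive constant [12, 17].

These lower bounds do not carry over to selection. Those of [10] hold for hypergraphs of bounded degree, and on such instances selection has a simple approximation scheme (Proposition 1). To make selection hard, we need an instance in which *every* tuple might be far from optimal, as far as an efficient algorithm can tell. Work on backbones [11] and on Hamming approximation of witnesses [8, 19] also concerns partial information about solutions. There the information is about exact solutions, whereas here a tuple may belong to any nearly optimal subset-minimal one.

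We obtain the following results, all in data complexity.

1. If witnesses have at most $d$ endogenous tuples, selection is possible within the factor $d-1+1/d$ (Theorem 1). So, by [10, 16], naming a cause can be strictly easier than measuring its responsibility, unless P = NP.

2. For a self-join-free conjunctive query, either the query is linear and selection is exactly solvable, or selection within $1+\varepsilon_0$ is impossible in polynomial time unless P = NP. The constant $\varepsilon_0>0$ does not depend on the query (Theorem 2). The tractable side is known [9, 14]. The inapproximability is new.

3. Unless P = NP, there is a conjunctive query with $d+1$ atoms for which no polynomial-time shortlist of $\ell$ tuples achieves the factor $d-16(\ell d^2)^{1/3}$. For a self-join-free query the same holds with $d/2-16(\ell d^2)^{1/3}$ (Theorem 3). For $\ell=o(d)$, both bounds asymptotically match algorithms that return a single tuple.

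Section 2 fixes the terminology and the method behind the lower bounds. Section 3 contains the algorithms, Section 4 the dichotomy, and Section 5 the lower bounds for large queries. Section 6 discusses repairs and the questions left open.

## 2 Preliminaries

We consider a fixed boolean conjunctive query (BCQ) $\mathcal Q$, or a union of them (UBCQ), without built-ins. A BCQ is *self-join-free* if no predicate occurs twice in it. An instance $D=D^n\cup D^x$ is partitioned into *endogenous* and *exogenous* tuples. As in [5], the partition is part of the input. We assume $D\models\mathcal Q$ and $D^x\not\models\mathcal Q$, since otherwise there are no causes. We write $[k]$ for $\{1,\dots,k\}$.

### 2.1 Causes and hitting-sets

A set $\Gamma\subseteq D^n$ is a *contingency set* for $t\in D^n$ if $D\smallsetminus\Gamma\models\mathcal Q$ and $D\smallsetminus(\Gamma\cup\{t\})\not\models\mathcal Q$. If one exists, $t$ is a *cause*, and $\rho_D(t)=1/(1+|\Gamma|)$ for a smallest $\Gamma$. All other tuples have responsibility $0$.

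A *witness* is the set of tuples used by a satisfying valuation of a disjunct of $\mathcal Q$. Its endogenous part is a *support*. The supports can be listed in polynomial time. The *rank* of $D$ is the largest size of a support, which is at most the number of atoms of $\mathcal Q$.

A *hitting-set* is a set $X\subseteq D^n$ that meets every support. Equivalently, $D\smallsetminus X\not\models\mathcal Q$. A tuple $t$ is *critical* in $X$ if $X\cap E=\{t\}$ for some support $E$. Put $f(t)=1/\rho_D(t)$, with $f(t)=\infty$ for non-causes. The definitions give (cf. [5, Sec. 4.2])

$$f(t)=\min\{\,|X| : X\text{ is a hitting-set in which }t\text{ is critical}\,\}.\tag{1}$$

Let $\tau$ be the minimum size of a hitting-set. Every member of a minimum hitting-set is critical in it, so the maximum responsibility is $1/\tau$.

**Example 1.** Let $\mathcal Q$ be $\exists xy\,(A(x)\wedge B(y))$ and $D=D^n=\{A(0),B(1),\dots,B(n)\}$. Then $f(A(0))=\tau=1$ and $f(B(1))=n$. So an arbitrary cause can be very far from optimal. Criticality cannot be dropped from (1), because $B(1)$ also belongs to the hitting-set $\{A(0),B(1)\}$. □

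**Example 2.** Consider the queries

$$\mathcal Q_d:\ \exists\bar x\,\big(W(x_1,\dots,x_d)\wedge A(x_1)\wedge\dots\wedge A(x_d)\big),$$

$$\mathcal Q'_d:\ \exists\bar x\,\big(W(x_1,\dots,x_d)\wedge A_1(x_1)\wedge\dots\wedge A_d(x_d)\big).$$

Every hypergraph with edges of size at most $d$ is the family of supports of an instance for $\mathcal Q_d$. The vertices become endogenous $A$-tuples and the edges become exogenous $W$-tuples. Short edges are padded with a constant $*$, and $A(*)$ is exogenous.

Call a hypergraph *$d$-partite* if its vertices are split into $d$ parts and each edge has at most one vertex in each part. In the same way, $\mathcal Q'_d$ represents all $d$-partite hypergraphs. □

### 2.2 The selection problem

**Definition 1.** For $\alpha\geq1$, a tuple $t$ is an *$\alpha$-cause* if $\rho_D(t)\geq\frac1\alpha\max_{t'}\rho_D(t')$, that is, if $f(t)\leq\alpha\tau$. The *selection problem* $\mathrm{SEL}(\mathcal Q,\alpha,\ell)$ is, given $D$, to return at most $\ell$ tuples of which at least one is an $\alpha$-cause. We omit $\ell$ when $\ell=1$. □

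### 2.3 Eliminating one formula

A selection algorithm returns very little information, and its answer cannot easily be checked. We will use it only to discard one of several formulas. The following pruning argument is standard in the theory of selective and membership-comparable sets [1, 3, 15, 18].

**Lemma 1.** *Let $\Omega$ be a fixed finite set with $|\Omega|\geq2$. Suppose a polynomial-time algorithm receives propositional formulas $(\varphi_\omega)_{\omega\in\Omega}$ and returns an index. Suppose that, whenever exactly one formula is satisfiable, it returns the index of an unsatisfiable one. Then P = NP.*

*Proof.* To decide a formula $\varphi$, keep a list of fewer than $|\Omega|$ partial instantiations of it, such that $\varphi$ is satisfiable iff some member is. Start with $\varphi$ alone.

For each variable in turn, replace each member by its two instantiations. While the list has at least $|\Omega|$ members, run the algorithm on $|\Omega|$ of them and discard the one it indicates. This never discards the last satisfiable member. At the end the members have no variables and can be evaluated. □

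## 3 Algorithms for Selecting Causes

We begin with two easy situations.

**Proposition 1.** *Let $\mathcal Q$ be a UBCQ and $D$ an instance of rank at most $d$.*

*(a) Every support contains a most responsible cause. Hence $\mathrm{SEL}(\mathcal Q,1,d)$ is solvable in polynomial time on such instances.*

*(b) If each tuple belongs to at most $\Delta$ supports, every cause $t$ has $f(t)\leq\tau+d\Delta$. Hence, for fixed $\Delta$ and $\varepsilon>0$, a $(1+\varepsilon)$-cause can be found in polynomial time.*

*Proof.* (a) The support meets a minimum hitting-set.

(b) Since $t$ is critical in some hitting-set, it belongs to a subset-minimal support $E$. Take a minimum hitting-set and remove $E\smallsetminus\{t\}$ from it. For each of the at most $d\Delta$ supports that meet $E$, add one of its tuples outside $E\smallsetminus\{t\}$. Such a tuple exists by the minimality of $E$. The result is a hitting-set that meets $E$ exactly in $t$.

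For the algorithm, search exhaustively for a minimum hitting-set of size below $d\Delta/\varepsilon$. If there is one, return one of its members. Otherwise return any cause. □

For arbitrary instances we use the linear relaxation of responsibility from [13], written as one program for each support and each of its tuples. We show that the tuple ranked first by this relaxation is better than rounding alone certifies.

**Theorem 1.** *Let $d\geq2$.*

*(a) For every UBCQ, a $(d-1+\frac1d)$-cause can be found in polynomial time on instances of rank at most $d$.*

*(b) For every self-join-free BCQ, a $\frac d2$-cause can be found in polynomial time on instances with endogenous tuples in at most $d$ relations.*

*Proof.* (a) For each support $E$ and each $t\in E$, consider the program that minimizes $\sum_{u\in D^n}y_u$ subject to

$$y\geq0,\qquad \sum_{u\in F}y_u\geq1\ \text{ for all supports }F,\qquad y_u=0\ \text{ for }u\in E\smallsetminus\{t\}.$$

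Choose a feasible pair $(E,t)$ with the least optimum $\lambda$, and return $t$. A minimum hitting-set gives a feasible solution for some pair, so $\lambda\leq\tau$.

Let $y$ be optimal for the chosen pair. Put $A=\{u:y_u\geq\frac1d\}$ and $B=\{u:y_u\geq\frac1{d-1}\}\subseteq A$. The set $A$ is a hitting-set that avoids $E\smallsetminus\{t\}$. Hence $t$ is critical in it, and $f(t)\leq|A|$.

A support that meets $E\smallsetminus\{t\}$ has at most $d-1$ tuples with positive value, so it meets $B$. Take a minimum hitting-set, remove $E\smallsetminus\{t\}$, and add $B$. This is again a hitting-set that avoids $E\smallsetminus\{t\}$, so $f(t)\leq\tau+|B|$. Therefore

$$\tau\ \geq\ \lambda\ \geq\ \frac{|A|}{d}+\frac{|B|}{d(d-1)}\ \geq\ \frac{f(t)}d+\frac{f(t)-\tau}{d(d-1)}.$$

This rearranges to $f(t)\leq(d-1+\frac1d)\tau$.

(b) The supports form a $d$-partite hypergraph. Pad each edge with new private vertices until it meets every part. In a hitting-set, a padding vertex can be replaced by an original vertex of its edge.

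For $d$-uniform hypergraphs with a given $d$-partition, a hitting-set of size at most $\frac d2\tau$ can be computed in polynomial time (Lovász [12]; see [17, Thm. 1.1]). Remove the padding, reduce the hitting-set to a subset-minimal one, and return any member. □

**Remark 1.** Part (b) carries out the suggestion in [5]. Part (a) goes beyond what an approximation algorithm for hitting-sets can give. For $d=2$ and $d\geq4$, Example 2 and [10, 16] show that approximating the *value* $1/\tau$ within $d-\varepsilon$ is NP-hard for $\mathcal Q_d$, on instances of rank at most $d$. There is no conflict, because the second hitting-set in the proof is never computed. None of our theorems depends on [10, 16]. □

## 4 A Dichotomy for Self-Join-Free Queries

A self-join-free BCQ is *linear* if its atoms can be ordered so that each variable occurs in consecutive atoms [14]. We show that no other self-join-free BCQ admits an approximation scheme for selection. The main case is

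$$\mathcal Q_\triangle:\ \exists xyz\,\big(R(x,y)\wedge S(y,z)\wedge T(z,x)\big).$$

### 4.1 The triangle query

We build an instance with four competing ways of falsifying the query. Which one is cheapest depends on four vertex cover problems, and every tuple is useless for at least one of the four.

**Proposition 2.** *There is $\varepsilon_0>0$ such that $\mathrm{SEL}(\mathcal Q_\triangle,1+\varepsilon_0)$ is not solvable in polynomial time, unless P = NP.*

*Proof.* We use the gap hardness of vertex cover for graphs of maximum degree three [4]. There are a constant $0<\delta_0\leq1$ and a polynomial-time map from formulas to pairs $(G,\kappa)$, where $G$ is such a graph with $n$ vertices and $\kappa\leq n$. Its vertex cover number $\mathrm{vc}(G)$ is at most $\kappa$ if the formula is satisfiable, and at least $\kappa+\delta_0n$ otherwise.

Apply the map to formulas $\varphi_1,\dots,\varphi_4$. Equalize the values $n$ by taking disjoint copies, and then the values $\kappa$ by adding isolated edges. Put $N=3n$ and $\delta=\delta_0/3$. Each resulting graph $G_i$ has at most $N$ edges, $\kappa+\delta N\leq N$, and

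$$\mathrm{vc}(G_i)\leq\kappa\ \text{ if }\varphi_i\text{ is satisfiable},\qquad \mathrm{vc}(G_i)\geq\kappa+\delta N\ \text{ otherwise.}$$

**Step 1: A system of boolean nodes.** Call $1,2,3,4$ the *keys*. There is one *cell* for each of the 24 ordered triples $(i,j,k)$ of distinct keys. It has four *main nodes* $v_0,v_1,v_2,v_3$ and three *links*:

$$(v_0,v_1)\text{ with key }i,\qquad(v_1,v_2)\text{ with key }j,\qquad(v_0,v_3)\text{ with key }k.$$

The first two links form the *long branch* of the cell, and the third forms the *short branch*. Each key labels 18 links, all in different cells.

Split the edges of $G_i$ greedily into five matchings, and assign these to five different links with key $i$. For each edge $e$ assigned to a link, add a *minor node* $v_e$ on that link.

The system has the following *implications*:

- $v\Rightarrow v$, for every node $v$;
- $w\Rightarrow u$, for every link $(u,w)$;
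- $w\Rightarrow v_e$ and $v_e\Rightarrow u$, for every minor node $v_e$ on the link $(u,w)$.

It also has *bundles*, which are sets of *arcs* between nodes. The bundles of key $i$ are of two sorts.

- There are $66N$ *large bundles*. Each has an arc $u\to w$ for each of the 18 links $(u,w)$ with key $i$.
- There is a *vertex bundle* $\beta_a$ for each vertex $a$ of $G_i$. Orient the edges of $G_i$ arbitrarily. If $e=(a,b)$ is assigned to $(u,w)$, put $u\to v_e$ in $\beta_a$ and $v_e\to w$ in $\beta_b$.

Every bundle has at most one arc in each cell.

**Step 2: The instance.** Each cell is a constant. A node $v$ of cell $x$ owns a set $R_v$ of endogenous tuples $R(x,\cdot)$ and a set $T_v$ of endogenous tuples $T(\cdot,x)$.

For each bundle $\beta$, create constants $y_\beta,z_\beta$ and an endogenous tuple $S_\beta=S(y_\beta,z_\beta)$. For each arc $u\to v$ of $\beta$ in cell $x$, put $T(z_\beta,x)$ in $T_u$ and $R(x,y_\beta)$ in $R_v$. These two tuples are the *ports* of the arc.

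Fill the sets up to the following sizes with *private* tuples $R(x,y)$ and $T(z,x)$, each with a new constant $y$ or $z$.

| node | $v_0$ | $v_1$ | $v_2,\ v_3$ | minor |
|---|---|---|---|---|
| size of $R_v$ | $991N$ | $1000N$ | $1005N$ | $2$ |
| size of $T_v$ | $1000N$ | $1000N$ | $1000N$ | $2$ |

Each set of a main node has at most $134N$ ports, hence more than $800N$ private tuples. Each set of a minor node has one port and one private tuple.

Finally, consider each implication $v\Rightarrow v'$. For every $T(z,x)\in T_v$ and $R(x,y)\in R_{v'}$ that are not both ports, add the exogenous tuple $S(y,z)$.

An exogenous $S$-tuple contains a constant that is used in only one cell, so it lies in only one witness. Thus the supports are exactly:

- the pairs consisting of a tuple in $T_v$ and a tuple in $R_{v'}$, not both ports, where $v\Rightarrow v'$;
- the triples consisting of some $S_\beta$ and the two ports of an arc of $\beta$.

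Put $C=\sum_v|T_v|$. Then $C\leq96000N+8N<10^5N$.

**Step 3: Assignments.** An *assignment* $\sigma$ gives each node a value in $\{0,1\}$, with $\sigma(v)\leq\sigma(v')$ whenever $v\Rightarrow v'$. It *violates* a bundle if the bundle has an arc from a 1-node to a 0-node.

Take $R_v$ for each 1-node, $T_v$ for each 0-node, and $S_\beta$ for each violated bundle. This is a hitting-set, and we call its size $\mathrm{cost}(\sigma)$.

A link $(u,w)$ is *cut* if $\sigma(u)=1$ and $\sigma(w)=0$. Otherwise its ends and its minor nodes all have the same value. Let $J$ be the set of keys that label a cut link.

In a cell with $\sigma(v_0)=0$, all nodes are 0. Relative to this, a cell with $\sigma(v_0)=1$ changes the cost of its nodes by

$$\big(-9+5\sigma(v_2)+5\sigma(v_3)\big)N.$$

So a cell saves at most $9N$ if both of its branches carry a key from $J$, at most $4N$ if only one does, and nothing otherwise. Each key in $J$ has all its $66N$ large bundles violated. Counting cells gives the following bounds.

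| size of $J$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| cells with one branch meeting $J$ | 0 | 18 | 16 | 6 | 0 |
| cells with both branches meeting $J$ | 0 | 0 | 8 | 18 | 24 |
| lower bound on $(\mathrm{cost}(\sigma)-C)/N$ | 0 | $-6$ | $-4$ | 12 | 48 |

Say that $\sigma$ has *pattern $i$* if the cut links are exactly the 18 links with key $i$, and the six cells without key $i$ are entirely 0.

Suppose $\mathrm{cost}(\sigma)<C-5N$. By the table, $J=\{i\}$ for some $i$. An uncut link with key $i$ would raise the bound $-6$ by at least 4. An all-1 cell without key $i$ would raise it by 1. Hence $\sigma$ has pattern $i$.

Under pattern $i$, the value of $v_e$ for an edge $e=(a,b)$ of $G_i$ determines whether its arc in $\beta_a$ or its arc in $\beta_b$ goes from 1 to 0. Exactly one of them does, and both choices are allowed. So the least cost of an assignment with pattern $i$ is

$$C-6N+\mathrm{vc}(G_i).\tag{2}$$

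**Step 4: From hitting-sets to assignments.** Let $X$ be a hitting-set with $|X|<C$.

- Call $v$ *high* if some private tuple of $T_v$ is outside $X$. Then $R_{v'}\subseteq X$ whenever $v\Rightarrow v'$.
- Call $v$ *low* if some private tuple of $R_v$ is outside $X$. Then $T_{v'}\subseteq X$ whenever $v'\Rightarrow v$.

No implication goes from a high node to a low node. In particular, no node is both. A node that is neither has all its private tuples in $X$.

Thus $X$ contains at least $|T_v|$ tuples of every node $v$, except that each of the 24 nodes $v_0$ may fall short by $9N$. A main node that is neither high nor low would contribute at least $1600N=|T_v|+600N$ tuples. Since $600>24\cdot9$ and $|X|<C$, every main node is high or low.

Set $\sigma=1$ on high nodes and $\sigma=0$ on low nodes. A remaining minor node on a link $(u,w)$ gets the value $\sigma(w)$. All implications are respected.

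We claim that $\mathrm{cost}(\sigma)\leq|X|$. Count $R_v\subseteq X$ for a high node, $T_v\subseteq X$ for a low node, and the two private tuples for any other node. For a violated bundle $\beta$, take an arc $u\to v$ with $\sigma(u)=1$ and $\sigma(v)=0$. The set $X$ contains $S_\beta$, or the port in $T_u$, or the port in $R_v$. None of these has been counted, since $u$ is not low and $v$ is not high. Different bundles have different ports, so the claim follows.

**Step 5: Every tuple is useless for some key.** Suppose $\varphi_h$ is the only satisfiable formula. By (2), $\tau\leq C-6N+\kappa$. Call a hitting-set $X$ *cheap* if

$$|X|<C-6N+\kappa+\delta N.$$

The right-hand side is at most $C-5N$. By Steps 3 and 4, the assignment obtained from a cheap $X$ has a pattern, and by (2) this pattern is $h$.

If both ends of a link are high, $X$ contains the $R$-tuples of both ends and of all minor nodes on the link. If both ends are low, the same holds for the $T$-tuples.

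We now give each endogenous tuple $t$ a key $h(t)$, such that $t$ is critical in no cheap hitting-set when $h=h(t)$.

- *$t$ is an $R$-tuple of cell $(i,j,k)$.* Let $h(t)$ be the fourth key. All main nodes of the cell are then low. So every support containing $t$ has its $T$-tuple in $X$.

- *$t$ is a $T$-tuple of cell $(i,j,k)$.* The $R$-tuples that share a support with $t$ all belong to nodes on one branch. This includes the case $t\in T_{v_0}$, because $v_0\Rightarrow v_0$ is the only implication leaving $v_0$, and $t$ is a port of at most one arc. Let $h(t)=k$ if that branch is the long one, and $h(t)=i$ if it is the short one. All main nodes of the branch are then high. So every support containing $t$ has its $R$-tuple in $X$.

- *$t=S_\beta$, for a bundle of key $i$.* Let $h(t)$ be any other key. No link with key $i$ is then cut. So every arc of $\beta$ has a port in $X$.

By (1), if $\varphi_{h(t)}$ is the only satisfiable formula, then

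$$f(t)\geq\tau+\delta N>(1+10^{-5}\delta)\,\tau.$$

Put $\varepsilon_0=10^{-5}\delta$. Run an algorithm for $\mathrm{SEL}(\mathcal Q_\triangle,1+\varepsilon_0)$ on the instance and return the key $h(t)$ of its output. This satisfies the hypothesis of Lemma 1. □

### 4.2 From triangles to all non-linear queries

Three atoms form a *triad* if any two of them are joined by a sequence of atoms in which consecutive atoms share a variable that does not occur in the third. This is the notion of [9], with all atoms eligible.

Tucker's theorem [20] states that one side of a bipartite graph can be ordered so that the neighborhoods of the other side are intervals iff that side contains no asteroidal triple. For the incidence graph of atoms and variables, it says that a self-join-free BCQ is linear iff it has no triad.

**Theorem 2.** *Let $\mathcal Q$ be a self-join-free BCQ, and let $\varepsilon_0$ be the constant of Proposition 2.*

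*(a) [9, 14] If $\mathcal Q$ is linear, a most responsible cause can be found in polynomial time.*

*(b) Otherwise, $\mathrm{SEL}(\mathcal Q,1+\varepsilon_0)$ is not solvable in polynomial time, unless P = NP.*

*Proof.* (a) We recall the flow construction of [14]. Let $F_1,\dots,F_m$ be a linear order of the atoms. Level $0$ of the network is a source and level $m$ is a sink. For $0<i<m$, level $i$ consists of the valuations of the variables shared by $F_i$ and $F_{i+1}$.

A tuple matching $F_i$ is an arc between the corresponding vertices of levels $i-1$ and $i$. Its capacity is $1$ if it is endogenous, and $\infty$ otherwise. By linearity, the source-sink paths are the witnesses. So a minimum cut is a minimum hitting-set, and any of its tuples can be returned.

(b) We adapt the triad reduction of [9] and check that it preserves all supports. Let $F_1,F_2,F_3$ be a triad and $D$ an instance for $\mathcal Q_\triangle$. For a variable $v$ of $\mathcal Q$, let $I(v)=\{i\in[3]: v\text{ does not occur in }F_i\}$.

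For each valuation $w=(w_1,w_2,w_3)$ of $(x,y,z)$ that satisfies $\mathcal Q_\triangle$ in $D$, define

$$\theta_w(v)=\big(v,(w_i)_{i\in I(v)}\big).$$

Let $D'$ consist of the tuples $\theta_w(F)$, for all such $w$ and all atoms $F$ of $\mathcal Q$.

The tuple $\theta_w(F_1)$ does not depend on $w_1$. It determines $w_2$, because the sequence from $F_1$ to $F_3$ starts with a variable of $F_1$ that is not in $F_2$. Likewise it determines $w_3$. So the tuples $\theta_w(F_1)$ correspond bijectively to the tuples $S(w_2,w_3)$ that occur in witnesses. In the same way, $\theta_w(F_2)$ corresponds to $T(w_3,w_1)$, and $\theta_w(F_3)$ to $R(w_1,w_2)$. Make these tuples endogenous exactly when their counterparts are, and make all other tuples exogenous.

Every support of $D$ then gives a support of $D'$. Conversely, let $\theta$ satisfy $\mathcal Q$ in $D'$. As there are no self-joins, each atom $F$ has $\theta(F)=\theta_{w^F}(F)$ for some $w^F$. If $F$ and $F'$ share a variable outside $F_i$, then $w^F_i=w^{F'}_i$. Following the sequences of the triad gives

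$$w^{F_2}_1=w^{F_3}_1,\qquad w^{F_1}_2=w^{F_3}_2,\qquad w^{F_1}_3=w^{F_2}_3.$$

So the counterparts of $\theta(F_1),\theta(F_2),\theta(F_3)$ form a witness in $D$.

The two families of supports are isomorphic, and hence responsibilities are preserved. Proposition 2 applies. □

## 5 The Best Ratio for Large Queries

We now show that both parts of Theorem 1 are asymptotically optimal. We treat two cases together. For $r\geq6$, they differ in what is meant by an *$r$-hypergraph* and in an integer $\gamma(r)$.

- In the *general case*, an $r$-hypergraph has edges of size at most $r$, and $\gamma(r)=r-3$.
- In the *partite case*, an $r$-hypergraph is $r$-partite, and $\gamma(r)=\lfloor r/2\rfloor-2$.

### 5.1 Hypergraphs with a common hitting-set

We need many hard hypergraphs on the same vertex set, such that a single satisfying assignment yields one small set that hits many of them at once. We obtain them from the multilayered construction of Dinur, Guruswami, Khot and Regev [7], and from its partite version by Sachdeva and Saket [17], which builds on [2]. The additional feature is that each label records which formula it belongs to. The soundness argument follows theirs.

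We use two published results. For a finite set $\Lambda$, let $\mu_q$ be the distribution on its subsets that includes each element independently with probability $q$.

**Fact 1** (PCP theorem and parallel repetition; see [7, Thm. 3.1]). *For every $\eta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from formulas to bipartite graphs with a function $\pi_e:\Sigma\to\Sigma$ on each edge, with the following properties. Say that a labeling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ maps the label of the left end to the label of the right end. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction of them.*

**Fact 2** ([17, Lemma 2.8], stated for complements). *Let $\varepsilon>0$, and let $q_1,\dots,q_k\in(0,1)$ have sum greater than 1. There is a constant $c$ with the following property. For every finite $\Lambda$ and all families $\mathcal F_i\subseteq2^\Lambda$ with $\mu_{q_i}(\mathcal F_i)\geq\varepsilon$, there are $A_i\in\mathcal F_i$ with $|\Lambda\smallsetminus(A_1\cup\dots\cup A_k)|\leq c$.*

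**Lemma 2.** *Fix $r\geq6$ and a finite set $\Omega$. From formulas $(\varphi_\omega)_{\omega\in\Omega}$ one can compute in polynomial time a set $P$, a positive integer $s$, and an $r$-hypergraph $H_U$ on $P$ for every non-empty $U\subseteq\Omega$, such that:*

*(a) If $\varphi_\omega$ is satisfiable, one set of at most $s$ vertices hits all the $H_U$ with $\omega\in U$.*

*(b) If $\varphi_\omega$ is unsatisfiable for all $\omega\in U$, every hitting-set of $H_U$ has at least $\gamma(r)\,s$ vertices.*

*In the partite case, the partition of $P$ does not depend on $U$.*

*Proof.* Write $\gamma=\gamma(r)$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2(\gamma+\frac12)\geq\gamma$, and an integer $L\geq2/\varepsilon$. The constant $\eta$ is chosen at the end.

**Kinds.** We define a set of *kinds* $a$, each with a *bias* $q(a)$. Let $\bar q$ be the sum of all biases.

- In the general case there is one kind, with bias $\bar q=1/(r-2)$.
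- In the partite case the kinds are the pairs $(i,h)\in[r]^2$. Kind $(i,h)$ belongs to part $i$ and has bias $2h/r^2$. Here $\bar q=r+1$.

A sequence of kinds $(a_0,\dots,a_k)$ is *admissible* if $k+1\leq r$ and, in the partite case, its members belong to different parts. A set $K$ of kinds is *rich* if every kind $a_0$ starts an admissible sequence with $a_1,\dots,a_k\in K$ and $q(a_1)+\dots+q(a_k)>1$. We claim:

$$\text{a set that is not rich omits at least }(\gamma+\tfrac12)\,\bar q\text{ kinds.}\tag{3}$$

In the general case, repeating the kind $r-1$ times shows that the non-empty set is rich. The empty set omits $1=(r-2)\bar q$ kinds.

In the partite case, let $h_i$ be the largest $h$ with $(i,h)\in K$, or $0$ if there is none. Suppose $\sum_ih_i>r^2/2+r$. After any one part is dropped, the remaining kinds $(i,h_i)$ with $h_i>0$ have total bias above 1, so $K$ is rich. Hence a set that is not rich has at most $r^2/2+r$ members. It omits at least $r^2/2-r\geq\frac{r-3}2(r+1)$ kinds. This proves (3).

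**Layers.** Apply Fact 1 to every $\varphi_\omega$. Let $\xi=(e_{\omega,p})_{\omega\in\Omega,\,p\in[L]}$ be a random matrix with independent entries, where $e_{\omega,p}$ is a uniform edge of the graph of $\varphi_\omega$.

For $l\in[L]$, the *variable* $x_l(\xi)$ consists of the number $l$ and a matrix of vertices. This matrix has the right end of $e_{\omega,p}$ for $p\leq l$, and its left end for $p>l$.

The set of *labels* is $\Lambda=\Omega\times\Sigma^L$. Put $\Lambda_U=U\times\Sigma^L$. For $l<l'$, the map $\pi^\xi_{l,l'}:\Lambda\to\Lambda$ keeps the first component $\omega$, applies $\pi_{e_{\omega,p}}$ at the positions $l<p\leq l'$, and keeps the other positions. It maps $\Lambda_U$ into itself.

A labeling of the variables is *consistent* at $(\xi,l,l')$ if $\pi^\xi_{l,l'}$ maps the label of $x_l(\xi)$ to that of $x_{l'}(\xi)$.

If $\varphi_\omega$ is satisfiable, applying a satisfying labeling to row $\omega$ gives a labeling $\lambda_\omega$ with values in $\Lambda_{\{\omega\}}$ that is consistent everywhere.

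If all formulas indexed by $U$ are unsatisfiable, then every labeling with values in $\Lambda_U$ satisfies

$$\Pr_\xi[\text{consistent at }(\xi,l,l')]\leq|\Omega|\,\eta\qquad\text{for all }l<l'.\tag{4}$$

To see this, fix $\omega\in U$ and all entries of $\xi$ except $e=e_{\omega,l'}$. Then $x_l(\xi)$ depends only on the left end of $e$, and $x_{l'}(\xi)$ only on its right end. Position $l'$ of their labels defines a labeling of the graph of $\varphi_\omega$. Consistency with first component $\omega$ implies that this labeling satisfies $e$, which has probability at most $\eta$. Summing over $\omega$ gives (4).

**The hypergraphs.** We first use weighted vertices. They are the triples $(x,a,A)$, with $x$ a variable, $a$ a kind and $A\subseteq\Lambda$. In the partite case, the vertex belongs to the part of $a$. Its weight is

$$\Pr_{\xi,l}[x_l(\xi)=x]\cdot\mu_{q(a)}(A),$$

where $l$ is uniform in $[L]$.

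Consider any $\xi$, any $l<l'$, any admissible $(a_0,\dots,a_k)$, and any sets $A_0,\dots,A_k\subseteq\Lambda$ with

$$\pi^\xi_{l,l'}\big(\Lambda_U\smallsetminus(A_1\cup\dots\cup A_k)\big)\subseteq A_0.$$

For each such choice, $H_U$ has the edge

$$\{(x_{l'}(\xi),a_0,A_0)\}\cup\{(x_l(\xi),a_i,A_i):1\leq i\leq k\}.$$

The weights and $\bar q$ have a common denominator of polynomial magnitude. Multiply by it, and replace each vertex by as many twins as its weight. Replace each edge by all edges obtained by choosing one twin of each of its vertices. A set hits all the new edges iff the vertices all of whose twins it contains hit the old edges. So it suffices to prove (a) and (b) for weights, with $s=\bar q$.

**Proof of (a).** The set $\{(x,a,A):\lambda_\omega(x)\in A\}$ has weight $\bar q$. Consider an edge of $H_U$ with $\omega\in U$. The label of $x_l(\xi)$ is in $\Lambda_U$. Either it belongs to some $A_i$ with $i\geq1$, or its image, the label of $x_{l'}(\xi)$, belongs to $A_0$. In both cases the edge is hit.

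**Proof of (b).** Suppose $X$ hits $H_U$ and has weight below $\gamma\bar q$. Put

$$\mathcal F(x,a)=\{A:(x,a,A)\notin X\},\qquad K(x)=\{a:\mu_{q(a)}(\mathcal F(x,a))\geq\varepsilon\}.$$

Call $x$ *rich* if $K(x)$ is rich. A random $x_l(\xi)$ is rich with probability greater than $\varepsilon$. Otherwise, by (3), the weight of $X$ would be at least $(1-\varepsilon)^2(\gamma+\frac12)\bar q\geq\gamma\bar q$.

Let $Y$ be the number of rich variables among $x_1(\xi),\dots,x_L(\xi)$. Then $\mathbb E[Y(Y-1)]\geq\varepsilon L(\varepsilon L-1)\geq\varepsilon^2L^2/2$. So we can fix $l<l'$ such that $x_l(\xi)$ and $x_{l'}(\xi)$ are both rich with probability at least $\varepsilon^2/2$.

Let $x$ be rich and $a_0$ a kind. By Fact 2, there are an admissible $(a_0,\dots,a_k)$ and sets $A_i\in\mathcal F(x,a_i)$, for $1\leq i\leq k$, such that

$$B(x,a_0):=\Lambda_U\smallsetminus(A_1\cup\dots\cup A_k)$$

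has at most $c_1$ elements. There are finitely many admissible sequences, so we can take $c_1\geq1$ depending only on $r$ and $\varepsilon$.

For each rich $y$ in layer $l'$, fix a kind $a_y\in K(y)$. For each $\xi$ with $x_{l'}(\xi)=y$ and $x_l(\xi)$ rich, put

$$B_\xi=\pi^\xi_{l,l'}\big(B(x_l(\xi),a_y)\big).$$

No member of $\mathcal F(y,a_y)$ contains $B_\xi$, since that would give an edge missed by $X$. In particular, $B_\xi\neq\emptyset$.

If $m$ of these sets for the same $y$ are pairwise disjoint, independence gives $\varepsilon\leq(1-q(a_y)^{c_1})^m$. So $m\leq c_2$, for a constant $c_2$ depending only on $r$ and $\varepsilon$. Let $B'(y)\subseteq\Lambda_U$ be the union of a maximal pairwise disjoint subfamily. It has at most $c_1c_2$ elements and meets each of these sets $B_\xi$.

Label each rich $x$ in layer $l$ uniformly from $\bigcup_aB(x,a)$, a set of at most $r^2c_1$ labels. Independently, label each rich $y$ in layer $l'$ uniformly from $B'(y)$. Use an arbitrary label from $\Lambda_U$ when the set is empty, and for all other variables.

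The expected probability of consistency at $(\xi,l,l')$ is at least $\varepsilon^2/(2r^2c_1^2c_2)$. This number does not depend on $\eta$. For $\eta$ small enough, it contradicts (4). □

We call $s$ the *scale* of the construction. Taking disjoint copies of $P$, with all its hypergraphs, multiplies the scale by the number of copies and preserves (a) and (b).

### 5.2 Hardness of selection

Lemma 2 lets us switch constraints on and off. Suppose $\varphi_\omega$ is the only satisfiable formula, and we extend a set $F$ by each edge of $H_U$. If $\omega\in U$, the extended edges are hit by one small set, whose cost is shared among all such $F$ and $U$. If $\omega\notin U$, a small hitting-set has to meet $F$ itself.

We use these switches to make each vertex redundant, for a suitable $\omega$, in all hitting-sets up to nearly $d$ times the optimum.

**Theorem 3.** *Let $d,\ell\geq1$ and $\beta=(\ell d^2)^{1/3}$. Unless P = NP, neither of the following is solvable in polynomial time, provided that its ratio is at least 1:*

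*(a) $\mathrm{SEL}(\mathcal Q_d,\ d-16\beta,\ \ell)$;*

*(b) $\mathrm{SEL}(\mathcal Q'_d,\ d/2-16\beta,\ \ell)$.*

*This holds even when all $W$-tuples are exogenous.*

*Proof.* We use the general case and $\vartheta=1$ for (a), and the partite case and $\vartheta=\frac12$ for (b). By Example 2, it is enough to construct a $d$-hypergraph.

The proviso gives $d\geq16\beta$. Since $\beta\geq d^{2/3}$ and $\ell=\beta^3/d^2$, it follows that $\beta\geq256$ and $\ell\leq\beta/256$. Put

$$b=\lceil\beta\rceil,\qquad r=d-4b,\qquad g=\gamma(b),\qquad G=\gamma(r),\qquad M=2\ell b^2gG.$$

Both $b$ and $r$ are at least 6. Let $\Omega$ be the set of pairs $(J,C)$ with $J\subseteq[b]$, $C\subseteq[M]$ and $|J|=|C|=\ell$. It is a fixed finite set. Let formulas $\varphi_{J,C}$ be given.

**Step 1: The ingredients.** For each $j\in[b]$, let $\psi_j$ be the disjunction of the $\varphi_{J,C}$ with $j\in J$. Apply Lemma 2 to the single formula $\psi_j$, with $b$ in place of $r$. This gives a $b$-hypergraph $L_j$.

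Apply the lemma also to the whole family $(\varphi_{J,C})$. This gives $r$-hypergraphs $H_U$ on a set $P$.

Let $n$ be the product of these $b+1$ scales. By taking disjoint copies, give each $L_j$ the scale $Gn$, and give the family $(H_U)$ the scale $gMn$.

**Step 2: The hypergraph.** There is a *module* for each triple $(e,j,c)\in\{0,1\}\times[b]\times[M]$. We call $e$ its *side*, $j$ its *index* and $c$ its *class*. A module consists of a copy of $L_j$ and $b$ disjoint sets $Z^1,\dots,Z^b$, each of $gGn$ new vertices, called *guards*. A *block* of the module is an edge of its copy of $L_j$ together with one guard from each $Z^k$.

There are also copies $P_1,\dots,P_b$ of $P$. All modules and all these copies are pairwise disjoint. Put

$$U_j=\{(J,C)\in\Omega:j\notin J\},\qquad U^c=\{(J,C)\in\Omega:c\notin C\}.$$

For each module $(e,j,c)$, each $k\in[b]$, and each block $B'$ of any module with side $1-e$ and index $k$, we create the following edges.

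- **Type I:** $B\cup B'\cup F$, where $B$ is a block of $(e,j,c)$, and $F$ is an edge of the copy of $H_{U_j}$ on $P_k$.
- **Type II:** $\{z\}\cup B'\cup F$, where $z$ is in the guard set $Z^k$ of $(e,j,c)$, and $F$ is an edge of the copy of $H_{U^c}$ on $P_k$.

Edges have at most $4b+r=d$ vertices, so the construction takes polynomial time. In the partite case the hypergraph is $d$-partite. Each side uses $b$ parts for the copies of the $L_j$ and $b$ parts for the guards, and the $P_k$ use the remaining $r$ parts.

In Steps 3 to 5, suppose that $\varphi_{J,C}$ is the only satisfiable formula. Then $\psi_j$ is satisfiable iff $j\in J$.

**Step 3: A small hitting-set.** Take the union of:

- a hitting-set of size at most $Gn$ for the copy of $L_j$, in each of the $2\ell M$ modules with index $j\in J$;
- all guards of the $2\ell b$ modules with class in $C$, which are $2\ell b^2gGn=Mn$ vertices;
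- the set given by Lemma 2(a), of size at most $gMn$, in each $P_k$.

An edge of type I is hit in $B$ if $j\in J$, and in $F$ otherwise. An edge of type II is hit in $z$ if $c\in C$, and in $F$ otherwise. Hence

$$\tau\leq(bg+2\ell G+1)\,Mn.\tag{5}$$

**Step 4: What every moderately small hitting-set contains.** Let $X$ be a hitting-set with

$$|X|<(b-\ell-1)\,gGMn.\tag{6}$$

The *region* of $k\in[b]$ consists of $P_k$ and all modules with index $k$. Regions are disjoint, and there are $b-\ell$ indices outside $J$. By (6), at least two indices $k\notin J$ have fewer than $gGMn$ vertices of $X$ in their region.

Fix such a $k$. On each side, one of the $M$ modules with index $k$ has fewer than $gGn$ vertices in $X$. In this module, $X$ misses an edge of $L_k$, by Lemma 2(b), and it misses a guard from each guard set. So on each side there is a block $B'$ of index $k$ that is disjoint from $X$.

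By Lemma 2(b) again, $X$ misses an edge $F$ of the copy of $H_U$ on $P_k$, for every non-empty $U$ with $(J,C)\notin U$. This applies to $U_j$ for $j\in J$, and to $U^c$ for $c\in C$.

The edges of type I formed with these $B'$ and $F$ must be hit in $B$. Therefore:

(i) $X$ meets every block of every module with index in $J$.

The edges of type II formed with them must be hit in $z$. So $X$ contains the whole guard set $Z^k$ of every module with class in $C$. This holds for two values of $k$. Therefore:

(ii) $X$ contains at least two vertices of every block of every module with class in $C$.

**Step 5: Redundant vertices.** Give each vertex $u$ two numbers $j(u)\in[b]$ and $c(u)\in[M]$, independently of the formulas' satisfiability. Let $j(u)=k$ if $u$ lies in $P_k$ or in a guard set $Z^k$. Let $c(u)$ be the class of the module containing $u$, if there is one. Any number not yet defined is 1.

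Suppose $j(u)\in J$ and $c(u)\in C$. Let $X$ be a hitting-set satisfying (6), and let $E$ be an edge containing $u$.

- If $u$ belongs to the part $F$ of $E$, or is the guard $z$ of an edge of type II, then the block $B'$ of $E$ has index $j(u)\in J$ and does not contain $u$. By (i), $X$ meets $B'$.
- Otherwise, $u$ belongs to a block $B$ or $B'$ of $E$, and this block has class $c(u)\in C$. By (ii), $X$ contains another vertex of that block.

In both cases $X\cap E\neq\{u\}$. So $u$ is not critical in $X$. By (1), (5) and (6), and since $G\leq d$,

$$\frac{f(u)}\tau\ \geq\ \frac{(b-\ell-1)\,gG}{bg+2\ell G+1}\ \geq\ G\Big(1-\frac{\ell+1}b-\frac{2\ell G+1}{bg}\Big)\ \geq\ G-\frac{2\ell d}{b}-\frac{3\ell d^2}{bg}.$$

We bound the three terms, using $\ell d^2=\beta^3$, $d\geq16\beta$, and $g\geq b/3\geq\beta/3$:

$$G\geq\vartheta d-4b-3\geq\vartheta d-5\beta,\qquad\frac{2\ell d}b\leq\frac{2\beta^2}d\leq\beta,\qquad\frac{3\ell d^2}{bg}\leq9\beta.$$

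Hence $f(u)/\tau\geq\vartheta d-15\beta$, and $u$ is not a $(\vartheta d-16\beta)$-cause.

**Step 6: Elimination.** Given arbitrary formulas, build the instance and run the selection algorithm. It returns at most $\ell$ tuples. Choose $(J,C)\in\Omega$ such that $j(u)\in J$ and $c(u)\in C$ for each returned vertex $u$.

If $\varphi_{J,C}$ were the only satisfiable formula, Step 5 would contradict the correctness of the algorithm. So returning $(J,C)$ satisfies the hypothesis of Lemma 1. □

Since $\mathcal Q_d$ and $\mathcal Q'_d$ have $d+1$ atoms, Theorems 1 and 3 give the following.

**Corollary 1.** *Assume P ≠ NP. Consider the infimum of the ratios $\alpha$ such that $\mathrm{SEL}(\mathcal Q,\alpha)$ is solvable in polynomial time for every BCQ with $d$ atoms. It equals $d-O(d^{2/3})$. For self-join-free BCQs it equals $d/2-O(d^{2/3})$. With shortlists of $\ell=o(d)$ tuples, the corresponding values are $(1-o(1))d$ and $(1/2-o(1))d$.* □

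## 6 Discussion and Conclusions

### 6.1 Repairs

The subset-minimal hitting-sets are the sets deleted by the *endogenous repairs* of $D$ with respect to the denial constraint $\neg\mathcal Q$ [5, Secs. 3 and 7.3]. So $t$ is an $\alpha$-cause iff it is deleted by some endogenous repair that makes at most $\alpha$ times the fewest possible deletions. All our bounds therefore apply to recommending a single deletion that can be completed to a nearly optimal endogenous repair.

### 6.2 Instances without exogenous tuples

Theorem 2 uses the freedom to declare individual tuples exogenous. If all tuples must be endogenous, some non-linear queries have tractable resilience [9], and hence tractable exact selection. We have not classified approximate selection in that setting.

### 6.3 Small queries and long shortlists

Theorem 3 is an asymptotic result. With our constants it says nothing unless $d>4096\,\ell$. The exact ratio for a fixed rank remains open, already for rank 2, where Theorem 1 gives $3/2$. We also do not know how the ratio falls from $(1-o(1))d$ to $1$ as the length of the shortlist grows from $o(d)$ to $d$.

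To conclude, naming a good cause differs from approximating responsibility. It has an approximation scheme on instances of bounded degree, and it admits a ratio below the threshold for the numerical values. Unless P = NP, however, it has no approximation scheme for any non-linear self-join-free query, and its worst-case advantage for large queries is confined to lower-order terms.

## References

1. M. Agrawal and V. Arvind. Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science* 158, 1996.
2. R. Aharoni, R. Holzman and M. Krivelevich. On a theorem of Lovász on covers in r-partite hypergraphs. *Combinatorica* 16, 1996.
3. R. Beigel, M. Kummer and F. Stephan. Approximable sets. *Information and Computation* 120, 1995.
4. P. Berman and M. Karpinski. On some tighter inapproximability results. *Proc. ICALP*, 1999.
5. L. Bertossi and B. Salimi. From causes for database queries to repairs and model-based diagnosis and back. arXiv:1507.00257, 2015.
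6. H. Chockler and J. Y. Halpern. Responsibility and blame: a structural-model approach. *Journal of Artificial Intelligence Research* 22, 2004.
7. I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34, 2005. Numbering as in arXiv:cs/0304026.
8. U. Feige, M. Langberg and K. Nissim. On the hardness of approximating NP witnesses. *Proc. APPROX*, 2000.
9. C. Freire, W. Gatterbauer, N. Immerman and A. Meliou. A characterization of the complexity of resilience and responsibility for self-join-free conjunctive queries. arXiv:1507.00674, 2015.
10. Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.
11. P. Kilby, J. Slaney, S. Thiébaux and T. Walsh. Backbones and backdoors in satisfiability. *Proc. AAAI*, 2005.
12. L. Lovász. On minimax theorems of combinatorics. Doctoral thesis, *Matematikai Lapok* 26, 1975.
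13. N. Makhija and W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. arXiv:2212.08898.
14. A. Meliou, W. Gatterbauer, K. F. Moore and D. Suciu. The complexity of causality and responsibility for query answers and non-answers. *Proc. VLDB Endowment* 4, 2010.
15. M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24, 1995.
16. OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
17. S. Sachdeva and R. Saket. Nearly optimal NP-hardness of vertex cover on k-uniform k-partite hypergraphs. *Proc. APPROX*, 2011. Numbering as in arXiv:1105.4175.
18. A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory* 13, 1979.
19. D. Sheldon and N. E. Young. Hamming approximation of NP witnesses. arXiv:1208.0257.
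20. A. Tucker. A structure theorem for the consecutive 1's property. *Journal of Combinatorial Theory, Series B* 12, 1972.
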